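# A Short Proof That MLE Is Inadmissible for Evaluation Aggregation Under Levels of Expertise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Crowdsourcing and peer review combine the opinions of evaluators whose expertise differs. Rastogi, Stelmakh, Shah and Balakrishnan showed that, with two non-experts and one expert per question, the maximum likelihood estimator (MLE) is asymptotically inadmissible. We give a short, complete proof. One explicit likelihood comparison replaces the analysis of the limiting objective, and one identity for the difference of risks gives both halves of the result. We also show that the originally proposed plug-in estimator fails to match the MLE on one edge of the parameter set. We prove its guarantee everywhere else, and a one-line modification gives inadmissibility over the whole parameter set.**

***Index Terms*—MLE, admissibility, Dawid-Skene model**

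## I. Introduction

A conference that gives each paper to one senior and two junior reviewers must decide what to do when both juniors contradict the senior. A labeling platform that mixes expensive and cheap workers faces the same choice. When the accuracies are known, the best decision is a vote weighted by log-odds [8]. Usually, however, they must be learned from the evaluations themselves.

The standard model for this task is due to Dawid and Skene [3], and it has been extended to include expertise levels [9]. Likelihood methods for it have strong guarantees in suitable regimes [4], [11]. On the other hand, the MLE can misbehave when the number of parameters grows with the sample [7]. In particular, maximizing jointly over class labels and model parameters is known to be asymptotically biased [2].

The closest work to ours is that of Rastogi, Stelmakh, Shah and Balakrishnan [10], whose inadmissibility theorem we reprove. The plug-in estimator is theirs. So are the observation that it and the MLE each choose between following the expert and following the majority, and the plan of finding parameters where only the MLE chooses wrongly. Their paper gives a proof sketch, and we know of no other proof. Our argument removes the main steps of that sketch as follows.

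| Step in [10] | Replacement here |
|---|---|
| Uniform concentration of the MLE objective, then minimization of its expectation | One feasible point and the inequality $t^4(1-t)<1/12$ |
| Convergence rates for the estimated accuracies | Continuity at one point |
| An auxiliary best-in-hindsight estimator and its high-probability behavior | The variance of one average |

The whole proof is in Section III-C. Its only outside tools are the weak law of large numbers and Hoeffding's inequality.

One statement needs correction. Theorem 2 of [10] is asserted for all parameters, but it is false when the non-experts guess at random and the expert does better. We prove it for the original estimator at every other parameter, and at all parameters after adding one test to the estimator. Section IV gives the counterexample and computes the limiting gap in risk.

## II. Problem Setup

There are $m$ questions with unknown answers $x^*\in\{0,1\}^m$. Question $i$ receives evaluations $y_{i1},y_{i2}\in\{0,1\}$ from two non-experts and $y_{i3}\in\{0,1\}$ from an expert. All evaluations are independent. A non-expert is correct with probability $p$ and the expert with probability $q$; these are $p_L^*$ and $p_H^*$ in [10]. The unknown pair $(p,q)$ lies in
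$$\Theta=\{(r,s):1/2\le r\le s\le 1\}.$$

*Evaluation metric:* The risk of an estimator $\widehat x$ is
$$R_m(\widehat x)=\mathbb E\Big[\frac1m\sum_{i=1}^m\mathbb I(\widehat x_i\ne x_i^*)\Big].$$
We call $\widehat x$ *asymptotically inadmissible* if some estimator $\widehat x'$ satisfies $\liminf_m[R_m(\widehat x)-R_m(\widehat x')]\ge0$ throughout $\Theta$, with strict inequality somewhere. All bounds and limits below are uniform in $x^*$.

*Maximum likelihood estimator (MLE):* Let $k_j(x)$ count the questions with $y_{ij}\ne x_i$. With the convention $0^0=1$, the likelihood is
$$L(x,r,s)=\prod_{j=1}^3 t_j^{\,m-k_j(x)}(1-t_j)^{k_j(x)},\qquad (t_1,t_2,t_3)=(r,r,s).\tag{1}$$
The triple $(\widehat x_{\rm MLE},\widehat p,\widehat q)$ maximizes $L$ over $\{0,1\}^m\times\Theta$. As in [10], a tie on question $i$ is resolved to $y_{i3}$.

*Two decision rules:* Let $x^{\rm exp}$ be the vector of expert evaluations and $x^{\rm maj}$ the vector of majority votes. An evaluator is *outvoted* on a question if the other two both give the opposite answer. This happens to each non-expert with probability $\beta$ and to the expert with probability $\gamma$, where
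$$\beta=p(1-p),\qquad \gamma=p^2(1-q)+(1-p)^2q,\qquad \beta-\gamma=(q-p)(2p-1)\ge0.\tag{2}$$
Finally, put
$$\Delta(r,s)=r^2(1-s)-(1-r)^2s,\qquad \Delta^*=\Delta(p,q).$$

## III. Main Result

We first describe the competing estimator, then state the two theorems, and then prove them together.

### A. The plug-in estimator

The estimator $\widehat x_{\rm PI}$ of [10] recovers the accuracies from agreement rates, an approach also used in [1], [6]. Let $m\ge4$ and $n=\lfloor\sqrt m/2\rfloor$.

> **Algorithm 1** (plug-in estimator of [10]).
>
> 1. Let $\mu_L$ be the fraction of $i\in\{1,\dots,n\}$ with $y_{i1}=y_{i2}$. Set $\widetilde p=\frac12\big(1+\sqrt{\max\{2\mu_L-1,0\}}\big)$.
> 2. Let $\mu_H$ be the fraction of $i\in\{n+1,\dots,2n\}$ with $y_{i1}=y_{i3}$. Set $\widetilde q=\min\big\{1,\frac{\widetilde p+\mu_H-1}{2\widetilde p-1}\big\}$.
> 3. If $\widetilde p>\widetilde q$, replace both by their average.
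> 4. Output $x^{\rm maj}$ if $\Delta(\widetilde p,\widetilde q)>0$, and $x^{\rm exp}$ otherwise.

Step 4 restates equation (10) of [10]. That formula selects the majority exactly when $\log\frac{\widetilde q}{1-\widetilde q}<2\log\frac{\widetilde p}{1-\widetilde p}$, and both versions select the expert when $\widetilde p=1/2$ or $\widetilde q=1$. If Step 2 divides by zero, or Step 3 ends outside $\Theta$, we output $x^{\rm exp}$. No result below depends on this convention.

*Guarded plug-in estimator:* Let $\varepsilon=n^{-1/4}$. The estimator $\widehat x_{\rm GPI}$ outputs $x^{\rm exp}$ if $\mu_L\le 1/2+\varepsilon$, and follows Algorithm 1 otherwise. Both estimators run in polynomial time.

### B. Asymptotic inadmissibility of MLE

*a) Negative result:* For some parameters the MLE loses by a constant.

**Theorem 1.** *Let $\widehat x$ be $\widehat x_{\rm PI}$ or $\widehat x_{\rm GPI}$. If $(p,q)\in\Theta$ satisfies $\Delta^*>0$ and $\gamma>1/5$, then*
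$$R_m(\widehat x_{\rm MLE})-R_m(\widehat x)\longrightarrow\Delta^*.$$
*In particular, at $p=q=2/3$ we have $R_m(\widehat x_{\rm MLE})>R_m(\widehat x)+1/14$ for all large $m$.*

**Remark 1.** At $p=q=2/3$ we have $\gamma=2/9$ and $\Delta^*=2/27$. Both hypotheses persist near this point, so they hold on a subset of $\Theta$ of positive area.

*b) Positive result:* The MLE never wins by more than a vanishing amount.

**Theorem 2.** *For every $(p,q)\in\Theta$ there is an $m_0$ such that*
$$R_m(\widehat x_{\rm GPI})\le R_m(\widehat x_{\rm MLE})+\frac{2}{\sqrt m}\qquad\text{for all }m\ge m_0.$$
*The same holds for $\widehat x_{\rm PI}$ unless $p=1/2<q$.*

Applied to $\widehat x_{\rm GPI}$, the two theorems show that the MLE is asymptotically inadmissible over all of $\Theta$.

### C. Proof of Theorem 1 and Theorem 2

*Step 1: The choice made by the MLE.* This step is deterministic.

**Lemma 1.** *The MLE is always $x^{\rm exp}$ or $x^{\rm maj}$. If each evaluator is outvoted on at least $m/5$ questions, it is $x^{\rm exp}$.*

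*Proof.* Treating the expert as perfect and the non-experts as fair coins gives, for any data,
$$L(x^{\rm exp},1/2,1)=4^{-m}.$$
The maximum of $L$ is therefore positive. Since $L$ is a product over questions, each coordinate of $\widehat x_{\rm MLE}$ maximizes its own factor at $(\widehat p,\widehat q)$. If some non-expert agrees with the expert on question $i$, then $y_{i3}$ is a maximizer, because $\widehat p,\widehat q\ge1/2$. If neither agrees, overruling the expert changes the factor by $\Delta(\widehat p,\widehat q)$, which does not depend on $i$. By the tie rule, the MLE is $x^{\rm maj}$ when this number is positive and $x^{\rm exp}$ otherwise.

For the second claim, $t^4(1-t)$ has maximum $256/3125<1/12$ on $[0,1]$. So for $t\in[1/2,1]$ and $m/5\le k\le m$,
$$t^{m-k}(1-t)^k\le\big(t^4(1-t)\big)^{m/5}<12^{-m/5}.$$
By hypothesis this applies to all three factors of (1) at $x=x^{\rm maj}$. Since $12^3>4^5$, we get $L(x^{\rm maj},r,s)<12^{-3m/5}<4^{-m}$ throughout $\Theta$. Hence $x^{\rm maj}$ is not the MLE. ∎

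Let $S_{\rm MLE}=\mathbb I(\widehat x_{\rm MLE}\ne x^{\rm exp})$. By Lemma 1, (2) and the weak law of large numbers,
$$\gamma>1/5\quad\Longrightarrow\quad\mathbb P(S_{\rm MLE}=0)\to1.\tag{3}$$

*Step 2: The choice made by the plug-in estimator.* Let $\widehat x$ be $\widehat x_{\rm PI}$ or $\widehat x_{\rm GPI}$. Put $S=1$ if it selects the majority and $S=0$ if it selects the expert. Let $S^*=\mathbb I(\Delta^*>0)$.

**Lemma 2.** *Unless $\widehat x=\widehat x_{\rm PI}$ and $p=1/2<q$, we have $|\Delta^*|\,\mathbb P(S\ne S^*)\le1/\sqrt m$ for all large $m$.*

*Proof.* We may assume $\Delta^*\ne0$. Hoeffding's inequality [5] says that an average of $n$ independent $\{0,1\}$-valued variables differs from its mean by more than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$. So, outside an event of probability at most $4e^{-2\sqrt n}=o(1/\sqrt m)$, both $\mu_L$ and $\mu_H$ are within $\varepsilon$ of their means
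$$\mathbb E\mu_L=\tfrac12+\tfrac12(2p-1)^2,\qquad \mathbb E\mu_H=1-p+(2p-1)q.$$
It suffices to show that, for large $m$, this forces $S=S^*$.

Suppose $p>1/2$. Steps 1–3 of Algorithm 1 map $(\mathbb E\mu_L,\mathbb E\mu_H)$ to $(p,q)$ and are continuous there. Once $\varepsilon$ is small, it follows that $(\widetilde p,\widetilde q)\in\Theta$ and that $\Delta(\widetilde p,\widetilde q)$ has the sign of $\Delta^*$. Also $\mu_L\ge\mathbb E\mu_L-\varepsilon>1/2+\varepsilon$, so the guard is inactive. Thus $S=S^*$.

Suppose $p=1/2$. Then $\Delta^*=(1-2q)/4$ is negative, so $q>1/2$ and the estimator is the guarded one. Since $\mu_L\le1/2+\varepsilon$, we have $S=0=S^*$. ∎

*Step 3: The difference of risks.* Let
$$D=\frac1m\sum_{i=1}^m\Big[\mathbb I(x_i^{\rm exp}\ne x_i^*)-\mathbb I(x_i^{\rm maj}\ne x_i^*)\Big].$$
The summands are independent. Each equals $1$ with probability $p^2(1-q)$, equals $-1$ with probability $(1-p)^2q$, and is otherwise $0$. Hence $\mathbb ED=\Delta^*$ and $\mathbb E|D-\Delta^*|\le\sqrt{\operatorname{Var}D}\le1/\sqrt m$.

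Both estimators output one of the two rules, so
$$R_m(\widehat x_{\rm MLE})-R_m(\widehat x)=\mathbb E\big[(S-S_{\rm MLE})D\big].$$
Because $|S-S_{\rm MLE}|\le1$, replacing $D$ by $\Delta^*$ changes the right side by at most $1/\sqrt m$, however the choices depend on the data. Moreover, $\Delta^*(S^*-b)=|\Delta^*|\,\mathbb I(b\ne S^*)$ for $b\in\{0,1\}$. Therefore, at every $(p,q)\in\Theta$,
$$R_m(\widehat x_{\rm MLE})-R_m(\widehat x)=|\Delta^*|\,\mathbb P(S_{\rm MLE}\ne S^*)-|\Delta^*|\,\mathbb P(S\ne S^*)+\eta_m,\qquad|\eta_m|\le\frac1{\sqrt m}.\tag{4}$$

*a) Negative result:* If $\Delta^*>0$, then $S^*=1$ and $p>1/2$. When also $\gamma>1/5$, the first term on the right of (4) tends to $\Delta^*$ by (3), and the second tends to $0$ by Lemma 2. Since $2/27>1/14$, this proves Theorem 1. ∎

*b) Positive result:* The first term on the right of (4) is nonnegative. By Lemma 2, the other two sum to at least $-2/\sqrt m$ for large $m$. This proves Theorem 2. ∎

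## IV. Sharpness

The two results of this section are not needed for the proof above.

*a) The guard is needed:* When $p=1/2$, the agreement rates carry no information about $q$, a degeneracy of the kind discussed in [1]. Algorithm 1 then acts on noise, and Theorem 2 of [10] fails as printed.

**Proposition 1.** *If $p=1/2<q$, then*
$$\liminf_{m\to\infty}\big[R_m(\widehat x_{\rm PI})-R_m(\widehat x_{\rm MLE})\big]\ge\frac{2q-1}{32}>0.$$

*Proof.* Here $S^*=0$, $|\Delta^*|=(2q-1)/4$ and $\gamma=1/4$. By (3) and (4), it suffices to show that $\liminf_m\mathbb P(S=1)\ge1/8$.

The counts $n\mu_L$ and $n\mu_H$ are independent $\mathrm{Binomial}(n,1/2)$ variables. By symmetry, the event $1/2<\mu_H\le\mu_L<1$ has probability at least $\frac12\mathbb P(1/2<\mu_L<1)^2$, which tends to $1/8$. On this event, Steps 1 and 2 of Algorithm 1 give
$$u:=2\widetilde p-1=\sqrt{2\mu_L-1}\in(0,1),\qquad 2\widetilde q-1=\frac{2\mu_H-1}{u}\in(0,u].$$
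After Step 3, both estimates equal some $t\in(1/2,1)$. Since $\Delta(t,t)=t(1-t)(2t-1)>0$, we have $S=1$. ∎

*b) Where the MLE loses:* In [10], the region where the MLE loses is shown in a figure. Identity (4) determines that region up to a null set. Let $h$ be the binary entropy in nats, and put
$$G=2h(\beta)+h(\gamma)-2h(\beta+\gamma).$$
The set $\{G=0\}$ has zero area, because $G$ is analytic in the interior of $\Theta$ and positive near $(1/2,1/2)$.

**Proposition 2.** *If $G\ne0$, then*
$$R_m(\widehat x_{\rm MLE})-R_m(\widehat x_{\rm GPI})\longrightarrow|\Delta^*|\;\mathbb I(G\Delta^*>0).$$
*The same holds for $\widehat x_{\rm PI}$ unless $p=1/2<q$.*

*Proof.* By (4) we may assume $\Delta^*\ne0$. Then $p<1$, so $0<\gamma\le\beta\le1/4$. For each of the two rules $x$, the vector $(k_1(x),k_2(x),k_3(x))/m$ converges in probability to some $(a,a,b)$. For $x^{\rm maj}$ we have $(a,b)=(\beta,\gamma)$. For $x^{\rm exp}$ we have $(a,b)=(\beta+\gamma,0)$, and $k_3$ is identically zero.

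In both cases $(1-a,1-b)\in\Theta$. Maximizing the three factors of (1) separately gives the upper bound in
$$\frac1m\log L(x,1-a,1-b)\le\frac1m\log\max_{(r,s)\in\Theta}L(x,r,s)\le-\sum_{j=1}^3h\big(k_j(x)/m\big).$$
Both outer expressions converge in probability to $-2h(a)-h(b)$. The limit for $x^{\rm exp}$ minus the limit for $x^{\rm maj}$ is $G$, so $S_{\rm MLE}\to\mathbb I(G<0)$ in probability. Now apply (4) and Lemma 2. ∎

For example, at the point $(p,q)=(0.7,0.8)$ simulated in [10], we have $G\approx0.156$, and the limiting gap is exactly $\Delta^*=0.026$.

## V. Conclusion

The inadmissibility of the MLE has an elementary cause. Declaring the expert infallible always achieves likelihood $4^{-m}$. When disagreements are frequent, the majority labeling cannot reach this value, even if it is more accurate. Identity (4) turns that wrong choice into a gap in risk, and also shows that an estimator which reliably picks the better rule never falls behind asymptotically. It would be interesting to know how far this argument extends to larger panels and more levels of expertise.

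## References

[1] T. Bonald and R. Combes. A minimax optimal algorithm for crowdsourcing. In *Advances in Neural Information Processing Systems*, 2017. arXiv:1606.00226.

[2] P. Bryant and J. A. Williamson. Asymptotic behaviour of classification maximum likelihood estimates. *Biometrika*, 65:273–281, 1978.

[3] A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Journal of the Royal Statistical Society, Series C*, 28:20–28, 1979.

[4] C. Gao and D. Zhou. Minimax optimal convergence rates for estimating ground truth from crowdsourced labels. arXiv:1310.5764, 2013.

[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[6] M. Joglekar, H. Garcia-Molina, and A. Parameswaran. Evaluating the crowd with confidence. In *Proceedings of KDD*, 2013. arXiv:1411.6562.

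[7] J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 16:1–32, 1948.

[8] S. Nitzan and J. Paroush. Optimal decision rules in uncertain dichotomous choice situations. *International Economic Review*, 23:289–297, 1982.

[9] S. Oyama, Y. Baba, Y. Sakurai, and H. Kashima. Accurate integration of crowdsourced labels using workers' self-reported confidence scores. In *Proceedings of IJCAI*, pages 2554–2560, 2013.

[10] C. Rastogi, I. Stelmakh, N. Shah, and S. Balakrishnan. No rose for MLE: Inadmissibility of MLE for evaluation aggregation under levels of expertise. In *IEEE International Symposium on Information Theory*, 2022. DOI: 10.1109/ISIT50566.2022.9834340.

[11] Y. Zhang, X. Chen, D. Zhou, and M. I. Jordan. Spectral methods meet EM: A provably optimal algorithm for crowdsourcing. In *Advances in Neural Information Processing Systems*, 2014.
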